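# An averaged local limit theorem for $n$-fold convolutions without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a random walk with an arbitrary aperiodic step distribution $F$ on $\mathbf Z^d$ or $\mathbf R^d$. We show that either $|S_n|/\sqrt n\to\infty$ almost surely, or $F^n$, normalized by $\mathbf P\{|S_n|\le\sqrt n\}$, satisfies a local limit theorem in the region $|x|\le K\sqrt n$ for all $n$ outside a set of weighted density zero. The limit is a possibly flat Gaussian function. The proof rests on an inequality valid for every non-degenerate $F$: the errors of Gaussian approximation to normalized dyadic averages of the convolutions, measured on smooth functions, are square summable. The exponent 2 is best possible already for $d=2$. As consequences we obtain an almost sure central limit theorem without moment conditions, under the same alternative, and ratio limit theorems for recurrent lattice walks at distances of order $\sqrt n$.

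## 1. Introduction

We begin with the notation. Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbf R^d$ with distribution $F$ and characteristic function $\widehat F$. We always assume that $F$ is *non-degenerate*, that is, not concentrated on an affine hyperplane. Measures are multiplied by convolution, so that $S_n=X_1+\dots+X_n$ has distribution $F^n$. Put
$$
Z_n=\frac{S_n}{\sqrt n},\qquad \pi_n=\mathbf P\{|Z_n|\le1\},\qquad p_n=\mathbf E e^{-|Z_n|},\qquad U_n=\sum_{j=0}^n\mathbf P\{|S_j|\le\sqrt n\}.
$$
We call $F$ *aperiodic* on $\mathbf G$ in two cases.

- $\mathbf G=\mathbf Z^d$, $F\{\mathbf Z^d\}=1$, and $|\widehat F(t)|<1$ for $t\notin2\pi\mathbf Z^d$. Then we write $B=\{0\}$ and $|B|=1$.
- $\mathbf G=\mathbf R^d$ and $|\widehat F(t)|<1$ for $t\ne0$. Then $B=[0,b]^d$ and $|B|=b^d$, with any fixed $b>0$.

For $R\ge1$ define the truncated covariance matrix $\Sigma_R$ by
$$
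\langle\Sigma_Rt,t\rangle=\min_{s\in\mathbf R}\mathbf E\,\theta_R(X)(\langle t,X\rangle-s)^2,\qquad\theta_R(x)=e^{-|x|^2/R^2}.
$$
These matrices are positive definite and increase with $R$. Hence we may put
$$
A=\lim_{R\to\infty}\Sigma_R^{-1},\qquad q(x)=\langle Ax,x\rangle,\qquad\gamma(x)=e^{-q(x)/2}\Big/\int_{|z|\le1}e^{-q(z)/2}\,dz .\tag{1.1}
$$
If $\mathbf E|X|^2<\infty$, then $A$ is the inverse covariance matrix. If $d=1$ and $\mathbf EX^2=\infty$, then $A=0$ and $\gamma\equiv1/2$.

The letter $c$ stands for positive constants depending on $d$ and on the indicated arguments only. Constants $C$ may also depend on $F$ and on other fixed parameters. We write $u\asymp v$ if $C^{-1}v\le u\le Cv$.

The local limit theorems of Gnedenko and Stone (see Stone (1965, 1967)) describe $F^n\{x+B\}$ when $F$ belongs to a domain of attraction. Griffin, Jain and Pruitt (1984) found the order of these probabilities under conditions of stochastic compactness. For general $F$, the ratio theorems of Doeblin (1938), Chung and Erdős (1951) and Stone (1967) compare them at *fixed* points $x$. There are also upper bounds for the concentration function $Q(F^n,b)=\sup_xF^n\{[x,x+b]\}$. In particular, Götze and Zaitsev (2000), continuing their paper of 1998, showed that for $d=1$ and any distribution $H$
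$$
Q(HF^n,b)\le c(F,b)\,n^{-1/2}\,Q(H,\sqrt n).\tag{1.2}
$$
Thus every convolution power has some regularity on all scales up to $\sqrt n$.

Our purpose is to determine the shape of $F^n$ on these scales near the origin, with no assumption on moments or on regularity of the tails.

**Theorem 1.** *Let $F$ be aperiodic, and let $w_n$ be one of the sequences $1/U_n$, $1/n$, $n^{-d/2}$. Suppose that $H_N=\sum_{n=1}^Nw_n\pi_n\to\infty$. Then, for every $K\ge1$,*
$$
\sum_{n=1}^Nw_n\sup_{x\in\mathbf G,\ |x|\le K\sqrt n}\Bigl|\,n^{d/2}F^n\{x+B\}-|B|\,\pi_n\,\gamma(x/\sqrt n)\Bigr|=o(H_N).\tag{1.3}
$$

For $w_n=1/U_n$ the condition $H_N\to\infty$ fails only when $|Z_n|\to\infty$ a.s., see Theorem 3. Some such condition is needed, as any normal law with non-zero mean shows.

By (1.3), the ratio of the two terms under the modulus tends to 1, uniformly in $|x|\le K\sqrt n$, as $n\to\infty$ outside a set of density zero with respect to the weights $w_n\pi_n$. For instance, if $\mathbf G=\mathbf R$ and $\mathbf EX^2=\infty$, then for such $n$ and $x$
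$$
F^n\{[x,x+b]\}\sim\frac b{2\sqrt n}\,F^n\{[-\sqrt n,\sqrt n]\}.
$$
This is a localized and asymptotically exact counterpart of (1.2).

The choice $w_n=n^{-d/2}$ extends Doeblin's ratio theorem from fixed points to the whole diffusive region.

**Corollary 1.** *Let $F$ be aperiodic on $\mathbf Z^d$, $K\ge1$, and $G_N=\sum_{n=0}^N\mathbf P\{S_n=0\}$. If the walk is recurrent, then*
$$
\sum_{n=1}^N\max_{|x|\le K\sqrt n}\bigl|\mathbf P\{S_n=x\}-e^{-q(x)/2n}\,\mathbf P\{S_n=0\}\bigr|=o(G_N).\tag{1.4}
$$
*If it is transient, then $\sum_n\max_{|x|\le K\sqrt n}\mathbf P\{S_n=x\}<\infty$.*

Theorem 1 will be deduced from an inequality which needs neither aperiodicity nor divergence of a series. Let $\chi$ be the continuous function which vanishes outside $[1,4]$, equals 1 at the point 2, and is linear on $[1,2]$ and on $[2,4]$. For $k\ge1$ and $N=2^k$ put
$$
\mu_k(\psi)=\frac1{U_N}\sum_n\chi(n/N)\,\mathbf E\psi(Z_n),\qquad h_k=\frac1{U_N}\sum_{N/2\le n\le4N}p_n .
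$$
The number $h_k$ controls the size of the measure $\mu_k$ near the origin, and always $0<h_k\le c$. Given numbers $\lambda_k$ and symmetric matrices $A_k$, let
$$
\Delta_k=\sup_\psi\Bigl|\mu_k(\psi)-\lambda_k\int\psi(x)\,e^{-\langle A_kx,x\rangle/2}\,dx\Bigr|,
$$
where $\psi$ runs over the functions supported in $[-K,K]^d$ with $\|\psi\|_{C^2}\le1$.

**Theorem 2.** *Let $F$ be non-degenerate, and let $\sigma^2$ be the least eigenvalue of $\Sigma_1$. There exist $\lambda_k\ge0$ and $A_1\ge A_2\ge\dots\ge0$ such that, for every $K\ge1$,*
$$
\sum_{k=1}^\infty\frac{\Delta_k^2}{h_k}\le c(K,\sigma).\tag{1.5}
$$
*If $\sum h_k=\infty$, then $A_k\to A$.*

Note that the bound (1.5) does not involve the tails of $F$. It may be compared with a theorem of Friedman, Katz and Koopmans (1966). For $d=1$, zero mean and finite variance, they proved that the errors of normal approximation with truncated variances are summable with weights $1/n$. In that result the errors enter in the first power. For general $F$ the square is necessary, see Theorem 4.

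The limit $\gamma$ can also be read off a single trajectory.

**Theorem 3.** *Let $F$ be non-degenerate and $H_N=\sum_{n=1}^N\pi_n/U_n$. If $H_N$ is bounded, then $|Z_n|\to\infty$ a.s. Otherwise, with probability one,*
$$
\frac1{H_N}\sum_{n=1}^N\frac{\psi(Z_n)}{U_n}\to\int\psi(x)\gamma(x)\,dx\tag{1.6}
$$
*for all continuous $\psi$ with compact support.*

For zero mean and finite variance $U_n/n$ has a positive limit, and (1.6) is the almost sure central limit theorem of Brosamler (1988), Schatte (1988) and Lacey and Philipp (1990). The extensions by Berkes and Dehling (1993) and Berkes and Csáki (2001) derive almost sure convergence from convergence of the averaged distributions. Here the latter convergence is part of what is proved.

Limit points of normalized sums were studied by Kesten (1970) and Erickson (1976), and series tests based on expected occupation times go back to Kesten's paper. The density of $\{Z_n\}$ in the second case of Theorem 3, conjectured by Kesten for $d=1$, is a by-product of (1.6). Our subject is the distribution of these points.

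**Corollary 2.** *Let $F$ be aperiodic on $\mathbf Z^d$ and let the walk be recurrent. Suppose that $x_n\in\mathbf Z^d$, $|x_n-x_m|\le K|n-m|^{1/2}$ and $x_n/\sqrt n\to z$. Then*
$$
\frac1{\log G_N}\sum_{n=1}^N\frac{\mathbf I\{S_n=x_n\}}{G_n}\to e^{-q(z)/2}\quad\text{a.s.}
$$

Chung and Erdős (1951) proved such a result for constant $x_n$. Moving points were considered, for finite variance, by Denker and Koch (2002) and Giuliano-Antonini and Weber (2011).

Neither the averaging in Theorem 1 nor the square in Theorem 2 can be removed.

**Theorem 4.** (a) *There is a recurrent aperiodic walk on $\mathbf Z$ for which*
$$
\limsup_{n\to\infty}\ \mathbf P\{S_n=\lfloor\sqrt n\rfloor\}\big/\mathbf P\{S_n=0\}=\infty .
$$
(b) *There is a non-degenerate $F$ on $\mathbf R^2$ such that, with $K=1$, $\sum_k\Delta_k^p=\infty$ for all $0<p<2$ and every choice of $\lambda_k$ and $A_k$.*

We pass from the scale $\sqrt n$ to bounded sets by the mixture argument of Kolmogorov (1958) and Götze and Zaitsev (2000). It represents $F^n$ approximately as a mixture of shifted normal laws. The difficulty is that $\pi_n$ may be very small, so that near the origin this mixture may be dominated by distant components.

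To show that this happens rarely, we attach to each dyadic block of times a vector in $L^2(F)$. We compute the scalar products of these vectors by the Hoeffding (1948) decomposition and the Markov property. Positivity of their Gram matrix then produces the matrices $A_k$. The decrement $A_k-A_{k+1}$ bounds the square of the defect in Stein's (1972) identity for $\mu_k$. The matrices $A_k$ thus play a role similar to that of Fisher information in entropic proofs of the central limit theorem, cf. Artstein, Ball, Barthe and Naor (2004).

## 2. Proofs

We write $\|\cdot\|$ for $L^2$-norms and $(\cdot,\cdot)$ for the scalar product in $L^2(F)$.

**Lemma 1.** *For $N\ge1$, $x\in\mathbf R^d$ and $\varepsilon>0$,*
$$
\sum_{n=0}^{4N}\mathbf E\exp\bigl(-\varepsilon|x+S_n|/\sqrt N\bigr)\le c(\varepsilon)\,U_N.\tag{2.1}
$$
*In particular, $U_N\le U_{4N}\le c\,U_N$ and $h_k\le c$. For $N=2^k$,*
$$
\frac1{U_N}\sum_{N/2\le n\le4N}\mathbf Ee^{-2|Z_n|/3}\le c\sqrt{h_k}.\tag{2.2}
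$$
*If $0\le\psi(x)\le e^{-|x|}$, $I\subset[N,4N]$ and $L=U_N^{-1}\sum_{n\in I}\psi(Z_n)$, then*
$$
\mathbf EL^2\le c\,\mathbf EL.\tag{2.3}
$$

*Proof.* Apply the Markov property at the first visit to a set of diameter at most $\sqrt N$. It shows that the expected number of visits to this set during $N+1$ consecutive moments is at most $U_N$. Tiling $\mathbf R^d$ by cubes of this diameter gives (2.1).

For (2.2), write $e^{-2|z|/3}=e^{-|z|/2}e^{-|z|/6}$ and use the Cauchy–Schwarz inequality and (2.1). For (2.3), expand the square and note that, by (2.1), the conditional expectation of $\sum_{m\in I,\,m\ge n}\psi(Z_m)$ given $S_n$ is at most $c\,U_N$. $\square$

The first inequality of the next lemma is the maximal correlation bound, see Dembo, Kagan and Shepp (2001). We also need its second order version.

**Lemma 2.** *Let $m\le N$. Let $\xi\in L^2$ be a function of $X_1,\dots,X_m$, and let $\zeta\in L^2$ be a function of $X_1,X_2,\dots$ which is symmetric in $X_1,\dots,X_N$. Put $\xi_i(x)=\mathbf E(\xi\mid X_i=x)-\mathbf E\xi$, and define $\zeta_i$ in the same way. Then*
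$$
|\operatorname{cov}(\xi,\zeta)|\le\sqrt{\frac mN}\,\|\xi\|\,\|\zeta\|,\qquad\Bigl|\operatorname{cov}(\xi,\zeta)-\sum_{i=1}^m(\xi_i,\zeta_1)\Bigr|\le\frac mN\,\|\xi\|\,\|\zeta\| .
$$

*Proof.* In terms of the orthogonal Hoeffding components, the covariance is the sum of $\mathbf E\xi_I\zeta_I$ over non-empty $I\subset\{1,\dots,m\}$. The singletons contribute $\sum_i(\xi_i,\zeta_1)$. For $I\subset\{1,\dots,N\}$ the norm $\|\zeta_I\|$ depends on $|I|$ only, and $\binom mr/\binom Nr\le(m/N)^r$. Hence the sum of $\|\zeta_I\|^2$ over $I\subset\{1,\dots,m\}$ with $|I|\ge r$ is at most $(m/N)^r\|\zeta\|^2$. Take $r=1,2$ and apply the Cauchy–Schwarz inequality. $\square$

Let $\Phi$ be the class of $\varphi\in C^2(\mathbf R^d)$ such that $\varphi$, its gradient and its Hessian are bounded in norm by $e^{-|x|}$. Given $\varphi_k\in\Phi$, put, with $N=2^k$,
$$
a_k=\mu_k(x\varphi_k(x))\in\mathbf R^d,\qquad b_k=\mu_k(\nabla\varphi_k)\in\mathbf R^d,
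$$
$$
e_k(x)=\frac1{U_N}\sum_n\chi(n/N)\sqrt n\,\bigl(\mathbf E(\varphi_k(Z_n)\mid X_1=x)-\mathbf E\varphi_k(Z_n)\bigr).
$$
Write $q_R(x)=\langle\Sigma_R^{-1}x,x\rangle$ and $\bar x=\mathbf E\theta_1(X)X/\mathbf E\theta_1(X)$. For $a\in\mathbf R^d$ let $f_a(x)=\theta_1(x)\langle\Sigma_1^{-1}a,x-\bar x\rangle$. Then
$$
\mathbf Ef_a(X)=0,\qquad\mathbf Ef_a(X)X=a,\qquad\|f_a\|^2\le\mathbf E\bigl(f_a^2(X)/\theta_1(X)\bigr)=q_1(a).\tag{2.4}
$$

**Lemma 3.** *For any $\varphi_k\in\Phi$, $a\in\mathbf R^d$, $k\ge1$ and $1\le j<k$,*
$$
|a_k|+|b_k|+\|e_k\|\le c\sqrt{h_k},\tag{2.5}
$$
$$
|(f_a,e_k)-\langle a,b_k\rangle|\le c\,2^{-k/2}\sqrt{q_1(a)\,h_k},\tag{2.6}
$$
$$
|(e_j,e_k)-\langle a_j,b_k\rangle|\le c\,2^{(j-k)/2}\sqrt{h_jh_k}.\tag{2.7}
$$

*Proof.* Let $N=2^k$ and
$$
L_k^\pm=\frac1{U_N}\sum_n\chi(n/N)\,n^{\pm1/2}\varphi_k(Z_n).
$$
By (2.3), $\|L_k^\pm\|\le cN^{\pm1/2}\sqrt{h_k}$. The variable $L_k^+$ is symmetric in $X_1,\dots,X_N$. In the notation of Lemma 2,
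$$
e_k=(L_k^+)_1=\sum_{i\le4N}(L_k^-)_i .\tag{2.8}
$$
Hence $N\|e_k\|^2\le\|L_k^+\|^2$. Together with (2.2) this gives (2.5).

For real $s\in(N,4N)$ let $v(s,y)=\chi(s/N)\sqrt s\,\varphi_k(y/\sqrt s)$, and let $v=0$ for other $s$. Put
$$
V(m,x)=\frac1{U_N}\sum_{l\ge0}\mathbf E\,v(l+m,\,S_l+x).
$$
Then $\mathbf E(L_k^+\mid X_1,\dots,X_m)=V(m,S_m)$ for $m\le N$, and $\nabla_xV(0,0)=b_k$. We claim that, for $0\le m\le N/2$,
$$
|V(m,x)-V(0,0)-\langle x,b_k\rangle|\le c\sqrt{h_k/N}\,(m+|x|^2)\,e^{|x|/\sqrt N}.\tag{2.9}
$$
Indeed, $v$ is Lipschitz in $s$. Both $\partial_sv$ and the Hessian of $v$ in $y$ are bounded by $cN^{-1/2}\exp(-0.95|y|/\sqrt s)$, and they vanish for $s\notin[N,4N]$. If $s\in[N,4N]$ and $l\le s\le l+m$, then $N/2\le l\le4N$ and $s\le2l$. For $|y-S_l|\le|x|$ the preceding bound is therefore at most
$$
cN^{-1/2}e^{|x|/\sqrt N}e^{-2|Z_l|/3}.
$$
Now (2.9) follows from Taylor's formula and (2.2).

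Since $e_k(x)=V(1,x)-V(0,0)$, the inequality (2.6) follows from (2.9), (2.4) and the Cauchy–Schwarz inequality. Here we use that $\theta_1^{1/2}(x)(1+|x|^2)e^{|x|}\le c$.

For $k-j<6$, (2.7) follows from (2.5). Let $k-j\ge6$ and $M=2^j$. By Lemma 2 and (2.8),
$$
|\operatorname{cov}(L_j^-,L_k^+)-(e_j,e_k)|\le\frac{4M}N\,\|L_j^-\|\,\|L_k^+\|\le c\sqrt{M/N}\sqrt{h_jh_k}.
$$
On the other hand,
$$
\operatorname{cov}(L_j^-,L_k^+)=\frac1{U_M}\sum_m\chi(m/M)\,m^{-1/2}\,\mathbf E\,\varphi_j(Z_m)\bigl(V(m,S_m)-V(0,0)\bigr).
$$
Insert (2.9). The linear term gives exactly $\langle a_j,b_k\rangle$. Since $m\le4M\le N/16$, the remainder is at most
$$
c\sqrt{h_kM/N}\ \frac1{U_M}\sum_{M\le m\le4M}\mathbf E\,(1+|Z_m|^2)\,e^{-3|Z_m|/4}.
$$
By (2.2), this does not exceed $c\sqrt{M/N}\sqrt{h_jh_k}$. $\square$

The following lemma is the main step.

**Lemma 4.** *There exist symmetric matrices $2\Sigma_1^{-1}=A_1\ge A_2\ge\dots\ge0$ such that the numbers*
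$$
\varepsilon_k=\sup_{\varphi\in\Phi}\bigl|\mu_k\bigl(\nabla\varphi(x)-\varphi(x)A_kx\bigr)\bigr|
$$
*satisfy*
$$
\sum_{k=1}^\infty\varepsilon_k^2/h_k\le c\,\sigma^{-4}.\tag{2.10}
$$
*If $\sum p_n=\infty$, then $A_k\ge A$ for all $k$.*

*Proof.* We choose the functions $\varphi_k$ inductively. Suppose that $\varphi_1,\dots,\varphi_{k-1}$ have been chosen. For $a\in\mathbf R^d$ and real $t_1,\dots,t_{k-1}$ put
$$
f=f_a+\sum_{j<k}t_je_j,\qquad\alpha_j=a+\sum_{i<j}t_ia_i\quad(j\le k).
$$
Expand $\|f\|^2$ and apply (2.4)–(2.7). Using $2|uv|\le u^2+v^2$ and summing geometric series in the error terms, we obtain
$$
\|f\|^2\le\mathcal E_k:=2q_1(a)+\sum_{j<k}\bigl(2t_j\langle\alpha_j,b_j\rangle+c_0h_jt_j^2\bigr),\tag{2.11}
$$
where $c_0$ depends on $d$ only. Thus $\mathcal E_k$ is a non-negative quadratic form in $(a,t_1,\dots,t_{k-1})$, and $\alpha_k$ is a surjective linear function of these variables. Therefore the formula
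$$
\langle A_k\alpha,\alpha\rangle=\min\{\mathcal E_k:\ \alpha_k=\alpha\}
$$
defines a matrix $A_k\ge0$, with $A_1=2\Sigma_1^{-1}$. Since $A_k$ does not depend on $\varphi_k$, we can now choose $\varphi_k$ so that the vector $\delta_k=b_k-A_ka_k$ satisfies $|\delta_k|\ge\varepsilon_k/2$.

Taking $t_k=t$ in the definition of $A_{k+1}$, we get
$$
\langle A_{k+1}\alpha,\alpha\rangle\le\langle A_k(\alpha-ta_k),\alpha-ta_k\rangle+2t\langle\alpha-ta_k,b_k\rangle+c_0h_kt^2 .
$$
For $t=0$ this shows that the matrices decrease, so that their norms are at most $2\sigma^{-2}$. Note that $\sigma\le1$. By (2.5), the right-hand side is then at most
$$
\langle A_k\alpha,\alpha\rangle+2t\langle\alpha,\delta_k\rangle+c\,\sigma^{-2}h_kt^2 .
$$
Minimize in $t$ and sum over $\alpha$ in an orthonormal basis. This gives
$$
|\delta_k|^2/h_k\le c\,\sigma^{-2}\operatorname{tr}(A_k-A_{k+1}),
$$
and summation over $k$ yields (2.10).

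Now let $\sum p_n=\infty$. Fix $\alpha$ and put $g(x)=\langle A\alpha,x\rangle$. For $R'\le R$ and $u=\Sigma_R^{-1}\alpha$ we have $\langle\Sigma_{R'}u,u\rangle\le\langle\Sigma_Ru,u\rangle=q_R(\alpha)$. Letting $R\to\infty$ gives
$$
\frac{\mathbf E\,\theta_{R'}(X_1)\theta_{R'}(X_2)\,(g(X_1)-g(X_2))^2}{2\,\mathbf E\theta_{R'}(X)}=\langle\Sigma_{R'}A\alpha,A\alpha\rangle\le q(\alpha).
$$
Letting $R'\to\infty$, we obtain $\operatorname{Var}g(X)\le q(\alpha)$.

By the theorem of Hsu and Robbins (1947), $\sum_n\mathbf P\{|g(S_n)-n\mathbf Eg(X)|>\varepsilon n\}<\infty$ for all $\varepsilon>0$. If $\mathbf Eg(X)\ne0$, this would imply $\sum p_n<\infty$. Hence $\mathbf Eg(X)=0$ and $\|g\|^2\le q(\alpha)$.

By the symmetry of $Z_n$ in its summands, $(e_j,g)=\langle A\alpha,a_j\rangle$. By (2.4), $(f_a,g)=\langle A\alpha,a\rangle$. So, whenever $\alpha_k=\alpha$,
$$
q(\alpha)=(f,g)\le\|f\|\sqrt{q(\alpha)} .
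$$
In view of (2.11), this gives $A_k\ge A$. $\square$

Fix an even $C^\infty$ probability density $\eta_0$ supported in $[-1,1]$ with $\widehat\eta_0\ge0$, and let $\eta(x)=\prod_i\eta_0(x_i)$.

*Proof of Theorem 2.* Take $A_k$ from Lemma 4, and put $\gamma_k(x)=e^{-\langle A_kx,x\rangle/2}$ and $\lambda_k=\mu_k(\eta/\gamma_k)$. For $\psi$ as in the definition of $\Delta_k$, let $g_0=\psi\gamma_k$ and
$$
g_i=\eta_0(x_i)\int_{-\infty}^\infty g_{i-1}\,dx_i,\qquad\varphi^{(i)}=\frac1{\gamma_k}\int_{-\infty}^{x_i}(g_{i-1}-g_i)\,dx_i,\qquad1\le i\le d .
$$
The functions $\varphi^{(i)}$ are supported in $[-K,K]^d$ and belong to $c(K,\sigma)\Phi$. Moreover,
$$
\sum_i\bigl(\partial_i\varphi^{(i)}-(A_kx)_i\,\varphi^{(i)}\bigr)=\frac{g_0-g_d}{\gamma_k}=\psi-\frac\eta{\gamma_k}\int\psi\gamma_k\,dx .\tag{2.12}
$$
Integration with respect to $\mu_k$ gives
$$
\Delta_k\le c(K,\sigma)\,\varepsilon_k,\tag{2.13}
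$$
and (1.5) follows from (2.10). The relation $A_k\to A$ is proved in Lemma 6 below, applied with $w_n=1/U_n$. $\square$

We shall also need the bounds
$$
\lambda_k\le Ch_k,\qquad\mu_k(e^{-|x|})\le C(\lambda_k+\varepsilon_k).\tag{2.14}
$$
The first is clear. For the second, substitute $\varphi^{(i)}=x_ie^{-r}/r\in c\,\Phi$, where $r=\sqrt{1+|x|^2}$, into the left-hand side of (2.12). Since $A_k\ge0$, the result is at most $((d+1)/r-1)e^{-r}$. Hence
$$
\mu_k(e^{-|x|})\le c\,\mu_k\{|x|\le2d+2\}+c\,\varepsilon_k .
$$
It remains to apply (2.13) to a smooth majorant of the indicator of this ball.

The next lemma is a localized version of the argument behind (1.2). We call a sequence *negligible* if it has the form $o(p_n)+O(n^{-2})$.

**Lemma 5.** *Fix $R,K\ge1$. There are finite positive measures $\tau_n$ on $\mathbf R^d$ such that the functions*
$$
\rho_n(z)=e^{-q_R(z)/2}\int e^{\langle z,y\rangle}\,\tau_n\{dy\}\tag{2.15}
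$$
*are finite and have the following properties.*

(i) *$\rho_n(z)\le Cp_n$ for $|z|\le K$.*

(ii) *If $\psi$ is continuous with compact support, or is the indicator of the unit ball, then $\mathbf E\psi(Z_n)-\int\psi\rho_n\,dz$ is negligible.*

(iii) *If $F$ is aperiodic, then $n^{d/2}F^n\{x+B\}-|B|\rho_n(x/\sqrt n)$ is negligible, uniformly in $x\in\mathbf G$, $|x|\le K\sqrt n$.*

*Proof.* Write $F=\beta D+(1-\beta)D'$, where $D,D'$ are distributions and $\beta D\{dx\}=\theta_R(x)F\{dx\}$. The distribution $D$ has all exponential moments and covariance $\Sigma_R/\beta$. It has the same null sets as $F$, so it is aperiodic if $F$ is. Let $a$ be its mean.

Let $\nu$ be binomial with parameters $n$ and $\beta$. We may write $S_n=T+T'$, where, given $\nu$, the vectors $T$ and $T'$ are independent with distributions $D^\nu$ and $(D')^{n-\nu}$. Then $Z_n=\zeta+Y$, where
$$
\zeta=(T-\nu a)/\sqrt n,\qquad Y=(T'+\nu a)/\sqrt n .
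$$
Let $\phi_R$ be the centered normal density with covariance $\Sigma_R$, and put $\rho_n(z)=\mathbf E\phi_R(z-Y)$. This function has the form (2.15), because
$$
\phi_R(z-Y)=e^{-q_R(z)/2}\,e^{\langle z,\Sigma_R^{-1}Y\rangle}\phi_R(Y).
$$
Since $\mathbf E(|\zeta|\mid\nu,Y)\le C$, Jensen's inequality gives $\mathbf Ee^{-|Y|}\le Cp_n$. This implies (i).

For (iii) we use the classical local limit theorem (Stone (1965, 1967)). If $D$ is aperiodic with mean $a$ and finite covariance, and $\phi$ is the centered normal density with that covariance, then
$$
\sup_{x\in\mathbf G}\bigl|m^{d/2}D^m\{x+B\}-|B|\,\phi\bigl((x-ma)/\sqrt m\bigr)\bigr|\to0 .\tag{2.16}
$$
Outside an event of probability $O(n^{-d-2})$ we have $|\nu-\beta n|\le n^{2/3}$. For such $\nu$, (2.16) shows that the difference
$$
n^{d/2}\,\mathbf P\{S_n\in x+B\mid\nu,Y\}-|B|\,\phi_R(x/\sqrt n-Y)\tag{2.17}
$$
tends to zero uniformly.

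This difference is also bounded by $Ce^{-2|Y|}$. To see this, split $\zeta$ into two sums of about $\nu/2$ terms. If $S_n\in x+B$, then one of them has norm at least $(|Y|-C)/2$. By the exponential Chebyshev inequality, this has conditional probability at most $Ce^{-2|Y|}$. Given the value of this sum, the probability of $S_n\in x+B$ is at most $Cn^{-d/2}$, by (2.16) applied to the other sum.

Taking the geometric mean of the two bounds, we see that (2.17) is $o(1)\,e^{-|Y|}$ uniformly. Taking expectations gives (iii). The proof of (ii) is the same, with the central limit theorem in place of (2.16) and without splitting. $\square$

From now on $w_n$ is $1/U_n$ or $1/n$, or, if $F$ is aperiodic, possibly $n^{-d/2}$. Put
$$
H_N=\sum_{n=1}^Nw_n\pi_n,\qquad W_N=\sum_{n=1}^Nw_np_n\ge H_N/e .
$$
In all three cases
$$
w_n\le1,\qquad w_m\asymp w_n\ \ (n\le m\le2n),\qquad w_nU_n\le CW_n,\qquad W_{2n}\le CW_n .\tag{2.18}
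$$
The third relation needs proof only for $w_n=n^{-d/2}$. Cover the ball of radius $\sqrt n$ by $cn^{d/2}$ sets of diameter 1. The argument of Lemma 1 and Lemma 5 (i), (iii) give
$$
n^{-d/2}U_n\le c\sum_{j=0}^n\mathbf P\{|S_j|\le1\}\le C(1+W_n)\le CW_n .
$$
The fourth relation follows from the third, since $W_{2n}-W_n\le Cw_nU_n$ by (2.1).

**Lemma 6.** *Suppose that $W_N\to\infty$. Then $A_k\to A$, and $H_N\asymp W_N$ for large $N$. Moreover, for large $l$ there are numbers $v_{n,l}$ with*
$$
C^{-1}w_n\,\mathbf I\{4\le n\le2^{l+1}\}\le W_{2^l}\,v_{n,l}\le Cw_n\,\mathbf I\{n\le2^{l+2}\},\tag{2.19}
$$
*such that the averages $\mathbf M_l(y_n)=\sum_nv_{n,l}\,y_n$ satisfy*
$$
\lim_{l\to\infty}\mathbf M_l\bigl(\mathbf E\psi(Z_n)\bigr)=\lim_{l\to\infty}\mathbf M_l\Bigl(\int\psi\rho_n\,dz\Bigr)=\int\psi\,e^{-q/2}\,dz\tag{2.20}
$$
*for every $R\ge1$ and every compactly supported $\psi\in C^2$.*

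*Proof.* Put $\kappa_k=w_{2^k}U_{2^k}$. Since $\sum_{k\ge1}\chi(2^{-k}n)=1$ for $n\ge4$, (2.18) gives, for large $l$,
$$
\sum_{k\le l}\kappa_kh_k\asymp\sum_{k\le l}\kappa_k\,\mu_k(e^{-|x|})\asymp W_{2^l},\qquad\max_{k\le l}\kappa_k\le CW_{2^l}.
$$
By the Cauchy–Schwarz inequality,
$$
\sum_{j\le k\le l}\kappa_k\varepsilon_k\le CW_{2^l}\Bigl(\sum_{k\ge j}\varepsilon_k^2/h_k\Bigr)^{1/2}.
$$
As $j$ is arbitrary, (2.10) implies $\sum_{k\le l}\kappa_k\varepsilon_k=o(W_{2^l})$. Now (2.14) shows that $\Lambda_l=\sum_{k\le l}\kappa_k\lambda_k\asymp W_{2^l}$. Hence the numbers
$$
v_{n,l}=\Lambda_l^{-1}\sum_{k\le l}w_{2^k}\,\chi(2^{-k}n)
$$
satisfy (2.19). In particular, the averages of a negligible sequence tend to zero.

Let $A_\infty=\lim A_k$ and $q_\infty(x)=\langle A_\infty x,x\rangle$. We have $\mathbf M_l(\mathbf E\psi(Z_n))=\Lambda_l^{-1}\sum_{k\le l}\kappa_k\mu_k(\psi)$. So (2.13) and Lemma 5 (ii) give (2.20) with $q_\infty$ in place of $q$. Taking a non-zero $\psi\ge0$ supported in the unit ball, we get $H_N\asymp W_N$.

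It remains to identify $A_\infty$. By (2.15), the functions $e^{q_R/2}\rho_n$ are convex. Their averages converge to $e^{(q_R-q_\infty)/2}$ in the sense of distributions, so this function is convex too. Its Hessian at zero is $\Sigma_R^{-1}-A_\infty$. Letting $R\to\infty$, we obtain $A_\infty\le A$. The opposite inequality holds by Lemma 4, since $\sum p_n\ge\sum w_np_n=\infty$. $\square$

*Proof of Theorem 1.* Lemma 6 applies, since $W_N\ge H_N/e$. We have to pass from averages to individual values of $n$. Put
$$
s_n=\rho_n(0)=\tau_n\{\mathbf R^d\},\qquad J_n=\int(e^{K|y|}-1)^2\,\tau_n\{dy\},\qquad r_n=\sup_{|z|\le K}\bigl|\rho_n(z)-s_ne^{-q(z)/2}\bigr| .
$$
These quantities depend on $R$. By (2.15),
$$
r_n\le\sqrt{s_nJ_n}+s_n\sup_{|z|\le K}\bigl|e^{-q_R(z)/2}-e^{-q(z)/2}\bigr| .\tag{2.21}
$$
Let $u_i$ be the $i$-th basis vector multiplied by $2dK$, and put
$$
\eta^*(z)=\sum_{i=1}^d\bigl(\eta(z-u_i)+\eta(z+u_i)-2\eta(z)\bigr).
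$$
Since $\eta$ is even, $\int\eta(z)e^{\langle z,y\rangle}dz\ge1$. Therefore
$$
\int\eta^*(z)e^{\langle z,y\rangle}dz\ge\sum_i\bigl(2\cosh(2dKy_i)-2\bigr)\ge(e^{K|y|}-1)^2 .
$$
Integrate these two inequalities with respect to $\tau_n$, and apply (2.20) to $\psi=\eta e^{q_R/2}$ and $\psi=\eta^*e^{q_R/2}$. We obtain
$$
\limsup_l\mathbf M_l(s_n)\le\int\eta\,e^{(q_R-q)/2}dz,\qquad\limsup_l\mathbf M_l(J_n)\le\int\eta^*e^{(q_R-q)/2}dz .
$$
As $R\to\infty$, the right-hand sides tend to 1 and 0 respectively. By (2.21) and the Cauchy–Schwarz inequality,
$$
\lim_{R\to\infty}\limsup_{l\to\infty}\mathbf M_l(r_n)=0 .\tag{2.22}
$$

By Lemma 5 (ii), $\pi_n$ differs from $s_n\int_{|z|\le1}e^{-q/2}dz$ by at most $cr_n$ plus a negligible term. Denote by $y_n$ the supremum in (1.3). Lemma 5 (iii) now shows that $y_n$ is at most $Cr_n$ plus a negligible term, with $C$ independent of $R$. Since $y_n$ does not depend on $R$, (2.22) gives $\mathbf M_l(y_n)\to0$. Choosing $l$ so that $2^l<N\le2^{l+1}$ and using (2.19), we obtain (1.3). $\square$

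The same argument works with Lemma 5 (ii) in place of (iii), and then aperiodicity is not needed. For $w_n=1/U_n$ and $H_N\to\infty$ it gives
$$
\sum_{n=1}^N\frac1{U_n}\Bigl|\mathbf E\psi(Z_n)-\pi_n\int\psi\gamma\,dx\Bigr|=o(H_N)\tag{2.23}
$$
for every continuous $\psi$ with compact support.

*Proof of Corollary 1.* Take $w_n=n^{-d/2}$. If $W_N$ is bounded, then Lemma 5 (i), (iii) shows that $\sum_n\max_{|x|\le K\sqrt n}\mathbf P\{S_n=x\}<\infty$, and the walk is transient.

If $W_N\to\infty$, then $H_N\to\infty$ by Lemma 6. Taking $x=0$ in (1.3), we get
$$
\sum_{n=1}^N\bigl|\mathbf P\{S_n=0\}-w_n\pi_n\gamma(0)\bigr|=o(H_N).
$$
Hence $G_N\sim\gamma(0)H_N$, the walk is recurrent, and (1.4) follows from (1.3). $\square$

**Lemma 7.** *Let $\xi_n\ge0$ be bounded functions of $S_n$ with $\sum\mathbf E\xi_n=\infty$. Suppose that the sums $L_k=\sum_{2^k\le n<2^{k+1}}\xi_n$ satisfy $\mathbf EL_k^2\le C\,\mathbf EL_k$. Then $\sum_{n\le N}\xi_n\big/\sum_{n\le N}\mathbf E\xi_n\to1$ a.s.*

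*Proof.* The assumption implies $\mathbf EL_k\le C$. By Lemma 2,
$$
|\operatorname{cov}(L_j,L_k)|\le C\,2^{-|k-j|/2}\sqrt{\mathbf EL_j\,\mathbf EL_k}.
$$
So $T_l=\sum_{k\le l}L_k$ satisfies $\operatorname{Var}T_l\le C\,\mathbf ET_l$. Choose $l_i$ with $\mathbf ET_{l_i}=i^2+O(1)$. By the Chebyshev inequality and the Borel–Cantelli lemma, $T_{l_i}/i^2\to1$ a.s. The assertion follows by monotonicity of the partial sums. $\square$

*Proof of Theorem 3.* Let $w_n=1/U_n$. If $H_N$ is bounded, then so is $W_N$ by Lemma 6, and hence $\sum h_k<\infty$. Let $N=2^k$. Starting from the first $n\in[N,2N]$ with $|Z_n|\le K$, the expected number of $m\in[n,n+N]$ with $|Z_m|\le K+1$ is at least $U_N$. Therefore
$$
\mathbf P\Bigl\{\min_{N\le n\le2N}|Z_n|\le K\Bigr\}\le e^{K+1}h_k ,
$$
and $|Z_n|\to\infty$ a.s. by the Borel–Cantelli lemma.

Now let $H_N\to\infty$. For a non-zero continuous $\psi\ge0$ with compact support, (2.3) and (2.23) show that Lemma 7 applies to $\xi_n=\psi(Z_n)/U_n$ and gives (1.6). A countable family of such functions determines vague convergence, so a single null set serves for all $\psi$. $\square$

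*Proof of Corollary 2.* Put $\xi_n=\mathbf I\{S_n=x_n\}/G_n$. By (1.4), $\sum_{n\le N}\mathbf P\{S_n=x_n\}\sim e^{-q(z)/2}G_N$. Summation by parts gives $\sum_{n\le N}\mathbf E\xi_n\sim e^{-q(z)/2}\log G_N$. For $N=2^k$, the Markov property, the condition on $x_n-x_m$ and (1.4) yield
$$
\mathbf EL_k^2\le\frac{2\,\mathbf EL_k}{G_N}\sum_{m=0}^N\max_{|x|\le K\sqrt m}\mathbf P\{S_m=x\}\le C\,\mathbf EL_k .
$$
It remains to apply Lemma 7. $\square$

*Proof of Theorem 4.* (a) For integers $1=m_1<m_2<\dots$ let $F\{1\}=1/4$ and $F\{-m_i\}=2^{-i-2}/m_i$, and place the remaining mass at zero. The walk is aperiodic and has mean zero, so it is recurrent.

Let $F_i$ be the restriction of $F$ to $[-m_i,1]$. For $n=m_{i+1}-1$ and $x\ge0$ we have $F^n\{x\}=F_i^n\{x\}$. The measure $F_i$ has positive mean. So there is $\lambda>0$, depending only on $m_1,\dots,m_i$, such that the distribution $D$ proportional to $e^{-\lambda x}F_i\{dx\}$ has mean zero. Then
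$$
F^n\{x\}/F^n\{0\}=e^{\lambda x}\,D^n\{x\}/D^n\{0\}.
$$
The numbers $m_{i+1},m_{i+2},\dots$ affect $D$ only through $F\{0\}\in[1/2,3/4]$. The relation (2.16) is uniform over this compact family of aperiodic laws with a fixed finite support. Hence, for $x=\lfloor\sqrt n\rfloor$ and large $n$, the ratio $D^n\{x\}/D^n\{0\}$ has a positive lower bound depending only on $m_1,\dots,m_i$. Choose $m_{i+1}$ so large that $F^n\{x\}/F^n\{0\}\ge i$.

(b) Let $\ell(y)=(\log y)^{-1/2}(\log\log y)^{-1}$ for $y\ge16$, and $\ell(y)=0$ for $y<16$. Put $f(y)=y^{3/4}\ell(y)$, so that $\int_0^\infty f^2(y)\,y^{-5/2}dy<\infty$. Define a non-degenerate infinitely divisible distribution $F$ by
$$
\log\widehat F(t,s)=\int_0^\infty\bigl(e^{isf(y)}\cos ty-1-isf(y)\bigr)\,y^{-5/2}\,dy .
$$
Its first marginal is symmetric stable with index $3/2$. Hence $\mathbf P\{|S_j|\le\sqrt n\}\le C\sqrt n\,j^{-2/3}$ and $U_n\le Cn^{5/6}$.

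For large $n$ put $\ell_n=\ell(n^{2/3})$ and $f_n(x)=f(n^{2/3}x)/\sqrt n$. By slow variation of $\ell$,
$$
f_n(x)/\ell_n\to x^{3/4},\qquad f_n(x)/\ell_n\le C\max\{x^{5/8},x^{3/4}\}.
$$
Write $n\log\widehat F(un^{-2/3},vn^{-1/2})=-P_n-iI_n$, where
$$
P_n=\int_0^\infty\bigl(1-\cos(ux)\cos(vf_n)\bigr)\,x^{-5/2}dx,
$$
$$
I_n=\int_0^\infty\bigl((1-\cos ux)\sin(vf_n)+vf_n-\sin(vf_n)\bigr)\,x^{-5/2}dx .
$$
Since $1-\cos a\cos b\ge1-|\cos a|$, we have $P_n\ge c|u|^{3/2}$. Next write $1-\cos a\cos b=(1-\cos a)\cos b+(1-\cos b)$, and return to the variable $y$ in the second term. Dominated convergence gives $P_n\to c_1|u|^{3/2}+c_2v^2$ with $c_1,c_2>0$. Using $|a-\sin a|\le2\min\{|a|,|a|^3\}$, we get similarly
$$
I_n/\ell_n\to c_3\,v\,|u|^{3/4}\quad(c_3>0),\qquad|I_n|/\ell_n\le C(1+u^2)(1+|v|^3).
$$

Take $\psi(z)=\eta_0(z_1)\,\eta_0'(z_2)$. By Fourier inversion,
$$
\mathbf E\psi(Z_n)=\frac{n^{-1/6}}{4\pi^2}\iint\widehat\eta_0(un^{-1/6})\,\widehat\eta_0(v)\,v\,e^{-P_n}\sin I_n\,du\,dv .
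$$
Since $\widehat\eta_0\ge0$ decreases rapidly, $n^{1/6}\ell_n^{-1}\mathbf E\psi(Z_n)$ has a positive limit. The function $\psi$ is odd, so its integral against any function $e^{-\langle A_kx,x\rangle/2}$ vanishes. Thus, for large $k$,
$$
\Delta_k\ge c\,\mu_k(\psi)\ge\frac1{C\sqrt k\,\log k},
$$
and $\sum\Delta_k^p=\infty$ for $0<p<2$. $\square$
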